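# A Complete Falsifiability Test for Nonparametric Structural Models with Pairwise Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonparametric structural model is *universal* if it can generate every distribution of its observed variables, and *falsifiable* otherwise. Pearl noted that no simple test separates the two cases. We give such a test for semi-Markovian models, that is, recursive models with independent disturbances of which each enters at most two equations. Observed variables may have any finite ranges. A model is universal exactly when its variables can be ordered so that each has an arrow to all later ones, with at most one exception, and shares a disturbance with that exception.

An extension of the test decides, in cubic time, whether conditional independencies are the only constraints of the model. This proves the conjecture of Henson, Lal and Pusey for all semi-Markovian diagrams, including those in which a pair is joined by both an arrow and a confounding arc. In this class, falsifiability can always be exhibited on five variables, and four do not always suffice.

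## 1 Introduction

Take four observed variables governed by the equations

$$Z=f_1(U_1,U_2),\qquad W=f_2(Z),\qquad A=f_3(W,U_1),\qquad D=f_4(W,A,U_2). \tag{1}$$

The functions are arbitrary, each equation also contains a private disturbance (not shown), and all disturbances are independent. Could any data refute this model?

Every pair of variables is linked, either by a direct influence or by a common disturbance, so the model implies no conditional independence. It can nevertheless be refuted. Let $Z$ be uniform on $\{1,\dots,5\}$, let $W$ be an independent fair bit, and put

$$(A,D)=(Z,0)\ \text{ if } W=0,\qquad (A,D)=(0,Z)\ \text{ if } W=1. \tag{2}$$

We will see that no choice of functions and disturbances in (1) produces this distribution. Now let the first two equations share one more disturbance, $U_3$. The enlarged model produces (2), and every other distribution as well.

The distinction matters to anyone who draws causal conclusions from a diagram. If the model generates every distribution, no observational study can ever count against its assumptions. Pearl [1994] called such models *universal* and all others *falsifiable*. He pointed out that the front-door model is universal, and that he knew of no simple general test for the property.

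A broader question was raised by Henson, Lal and Pusey [2014]: when are the conditional independencies of a diagram its only constraints? They gave a sufficient condition, namely that certain graph transformations reduce the diagram to one without hidden variables. The assertion that this condition is also necessary is known as the HLP conjecture.

Evans [2023] proved that a diagram has no further constraints exactly when it generates the same distributions as some diagram without hidden variables. His theorem does not say how to recognize this equivalence. For example, the model (1) and its enlargement have the same independencies, and only the second is equivalent to such a diagram. Khanna et al. [2023] confirmed the HLP conjecture for all but three of the 2809 structures on four observed variables. Models with a single hidden variable in each confounded component are treated in [Sachs et al. 2026] and [Bellot 2026].

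We settle both questions, for any number of variables, when each confounding arc stands for its own hidden variable. This is the reading of arcs by dummy root nodes in [Pearl 1994, Section 2.1.1], and it gives the semi-Markovian models of [Tian & Pearl 2002]. The test removes variables one at a time and never backtracks. The main work is to show that whenever it gets stuck on a diagram whose independencies are those of a DAG, one of five small patterns is present, and that each pattern excludes an explicit distribution.

Section 2 states the test. Section 3 proves it correct and draws some consequences, and Section 4 describes its limits.

## 2 Testing for Falsifiability

### 2.1 Definitions and Notation

#### 2.1.1 Diagrams and Theories

A *diagram* $G$ has $n$ observed variables, arrows $X\to Y$ forming no directed cycle, and confounding arcs $X\leftrightarrow Y$. A pair may carry both an arrow and an arc. Variables joined by an arc are *spouses*. Variables joined by an arrow or an arc are *adjacent*, or *neighbors*. We say that $X$ *points at* $Y$ if $X\to Y$ or $X\leftrightarrow Y$. We write $X\nrightarrow Y$ when the arrow from $X$ to $Y$ is absent.

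A *theory* of $G$ assigns to each variable $X$ a measurable equation

$$X=f_X(\mathbf{pa}_X,\mathbf U_X). \tag{3}$$

Here $\mathbf{pa}_X$ lists the parents of $X$. The vector $\mathbf U_X$ consists of a private disturbance and one disturbance $U_{XY}=U_{YX}$ for each spouse $Y$. All disturbances are mutually independent, and their ranges and distributions are unrestricted. If $X$ and $Y$ are not spouses, we take $U_{XY}$ to be a constant.

Throughout, a *distribution* is one in which every observed variable has a finite range. The ranges are not fixed in advance.

**Definition 1** (*universality*). A distribution is *compatible* with $G$ if some theory of $G$ generates it. The diagram is *universal* if every distribution is compatible with it, and *falsifiable* otherwise. Two diagrams are *equivalent* if the same distributions are compatible with both. □

#### 2.1.2 Independence Constraints

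The $d$-separations of $G$ are those that hold among observed variables after each arc is replaced by a hidden common parent. Every compatible distribution satisfies the corresponding conditional independencies. Conversely, an independence that holds in all compatible distributions is a $d$-separation [Meek 1995].

A diagram without arcs will be called a *DAG*. A distribution is compatible with a DAG exactly when each variable is independent of its predecessors given its parents. Two DAGs have the same $d$-separations exactly when they have the same adjacencies and the same colliders $X\to V\leftarrow Y$ with $X,Y$ nonadjacent [Verma & Pearl 1990].

**Definition 2** (*algebraic diagram* [Khanna et al. 2023]). A diagram is *algebraic* if every distribution that satisfies its $d$-separations is compatible with it. □

The transformations of [Henson et al. 2014] act on the graph with its hidden variables drawn. We will use three of them:

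- deleting an edge;
- deleting an isolated hidden variable;
- adding $X\to Y$ when $X$ has a hidden parent and every parent of $X$, hidden or observed, is a parent of $Y$.

A diagram satisfies the *HLP criterion* if their transformations reduce it to a DAG with the same $d$-separations. Henson, Lal and Pusey proved that every such diagram is algebraic.

### 2.2 An Elimination Test

We remove variables in sequence. Adjacency and parenthood always refer to the original diagram.

**Definition 3** (*free variable*). Let $R$ be the set of variables not yet removed. An *exception* of $X\in R$ is a neighbor of $X$ in $R$ that is not a child of $X$. The variable $X$ is *free* if either

1. it has no exception, or
2. it has exactly one exception, and that exception is a spouse of $X$ and is adjacent to every removed neighbor of $X$. □

The test has two steps.

**Step 1** (*elimination*). Remove free variables one at a time, in any order. Fail if variables remain and none is free.

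**Step 2** (*comparison*). Form the DAG $H$ that joins every adjacent pair of $G$ by an arrow from the variable removed earlier to the one removed later. Pass if, in $G$, each variable is $d$-separated from its earlier non-neighbors by its earlier neighbors. Otherwise fail.

Step 1 has at most $n$ rounds, each taking $O(n^2)$ time. Step 2 consists of $n$ separation queries. The test therefore runs in time $O(n^3)$.

**Theorem 1** (*falsifiability*). *A diagram with pairwise confounding, as in (3), is universal if and only if its variables can be ordered so that each variable has an arrow to every later one, except possibly for one later variable that is its spouse. Equivalently, all pairs are adjacent and Step 1 removes every variable, whatever choices it makes.*

**Theorem 2** (*constraints beyond independence*). *For a diagram $G$ with pairwise confounding, as in (3), the following are equivalent.*

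*(a) $G$ is algebraic.*

*(b) $G$ is equivalent to a DAG.*

*(c) Some run of the test passes.*

*(d) Every run of the test passes.*

*(e) $G$ satisfies the HLP criterion.*

*When they hold, $G$ is equivalent to the DAG $H$ produced by any run.*

The equivalence of (a) and (b) is due to Evans [2023], and (e) ⇒ (a) is due to Henson, Lal and Pusey. What we add is that (a) implies (d), and hence (e). The proof of Theorem 1 uses neither earlier result.

### 2.3 Running the Test: Examples

In the front-door diagram, $X\to Z\to Y$ with $X\leftrightarrow Y$, the variable $X$ is free with exception $Y$. After it, $Z$ and $Y$ are free in turn. The diagram is universal.

In the model (1), no variable is free. Each of $Z$, $A$ and $D$ has at least two exceptions, and the only exception of $W$ is not its spouse. Adding the arc $Z\leftrightarrow W$ frees $W$, and the elimination then proceeds in the order $W,A,D,Z$. This order runs against the arrow $Z\to W$, which the construction below will leave unused.

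In the instrumental diagram, $Z\to X\to Y$ with $X\leftrightarrow Y$, Step 1 succeeds. Step 2 fails, because $X$ does not separate $Z$ from $Y$. In the Bell diagram, $X\to A\leftrightarrow B\leftarrow Y$, Step 1 stops after removing $X$ and $Y$. These two failures correspond to the instrumental and Bell inequalities.

## 3 Correctness of the Test

### 3.1 Models That Pass

**Lemma 1** *If Step 1 removes every variable, then every distribution compatible with $H$ is compatible with $G$.*

*Proof.* Write the distribution as

$$X=g_X(\mathbf{pa}^H_X,\varepsilon_X),$$

with independent $\varepsilon_X$. If $X$ had an exception $Y$ when it was removed, set $U_{XY}=\varepsilon_X$. Otherwise let $\varepsilon_X$ be the private disturbance of $X$.

We claim that each $Y$ can compute all its $H$-parents from the arguments that $G$ allows in $f_Y$. Go through these parents in order of removal. If $X\to Y$ is in $G$, the value of $X$ is available directly. Otherwise $Y$ was the exception of $X$, so $f_Y$ has access to $\varepsilon_X$. By Definition 3, every $H$-parent of $X$ is then an $H$-parent of $Y$, and it has already been computed. Hence $f_Y$ can evaluate $g_X$.

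Finally $f_Y$ evaluates $g_Y$. The resulting equations form a theory of $G$ that generates the given distribution. □

Letting one variable recompute another from a shared disturbance is the idea behind the third HLP transformation; see also [Evans 2016]. The rest of this section shows that, for pairwise confounding, it accounts for every algebraic diagram.

### 3.2 Models That Fail

Let $G[S]$ denote the diagram induced on a set $S$ of variables. The following reduction is standard [Evans 2016].

**Lemma 2** *A distribution on $S$, extended by holding all other variables constant, is compatible with $G$ if and only if it is compatible with $G[S]$.*

*Proof.* Given a theory of $G$, substitute the constants into the equations for $S$. A disturbance shared with a variable outside $S$ becomes private. Conversely, extend a theory of $G[S]$ by constant equations. □

From here on, equalities and inclusions between events hold up to null sets. The next lemma expresses the restriction that pairwise confounding imposes.

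**Lemma 3** *Let $X\ne Y$. Let the event $E$ be determined by $\mathbf U_X$ and the event $F$ by $\mathbf U_Y$. If $E\subseteq F$, then the event $S=\{P(E\mid U_{XY})>0\}$ satisfies $E\subseteq S\subseteq F$. In particular, an event determined both by $\mathbf U_X$ and by $\mathbf U_Y$ is determined by $U_{XY}$.*

*Proof.* The inclusion $E\subseteq S$ always holds. The events $E$ and $F$ are independent given $U_{XY}$, so

$$0=P(E\setminus F\mid U_{XY})=P(E\mid U_{XY})\,P(F^c\mid U_{XY}).$$

Thus $F$ has conditional probability one on $S$. □

Lemmas 4–7 describe five patterns, two of them in Lemma 7. Each concerns a diagram on the variables named, and any arrow or arc that is not expressly excluded may be present.

The first pattern is the well-known triangle [Steudel & Ay 2015, Fritz 2012]. The four-variable patterns lie within the enumeration of [Khanna et al. 2023], and we claim no novelty for them individually. Several of the proofs argue from the support of the distribution, in the spirit of [Fraser 2020].

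**Lemma 4** (*triangle*). *If there are no arrows among $Z,A,D$, then the distribution in which $Z=A=D$ is a fair bit is incompatible.*

*Proof.* By Lemma 3, the event $\{Z=1\}$ is determined by $U_{ZA}$ and also by $U_{ZD}$. It is therefore independent of itself, so its probability cannot be $1/2$. □

**Lemma 5** (*square*). *On the variables $Z,A,D,C$, suppose that $Z$ and $A$ have no parents, $Z\nrightarrow D$ and $A\nrightarrow C$. Let $(Z,A)$ be uniform on $\{(0,0),(1,0),(0,1)\}$, and let $D=Z$ and $C=A$. This distribution is incompatible.*

*Proof.* Suppose a theory generates it. Let $F$ be the event that $f_D$ returns 1 when all parents of $D$ are set to 0. These parents are among $A$ and $C$, so they are indeed 0 whenever $A=0$. Hence

$$\{Z=1\}\subseteq F\subseteq\{Z=1\}\cup\{A=1\}.$$

By Lemma 3, there is an event $S$, determined by $U_{ZD}$, with

$$\{Z=1\}\subseteq S\subseteq\{Z=1\}\cup\{A=1\}.$$

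By symmetry, there is an event $T$, determined by $U_{AC}$, with

$$\{A=1\}\subseteq T\subseteq\{Z=1\}\cup\{A=1\}.$$

The event $S\setminus\{Z=1\}$ is contained in $T$. It is also independent of $T$, because it is determined by $\mathbf U_Z$. Since $P(T)<1$, it is null. So $S=\{Z=1\}$, and likewise $T=\{A=1\}$. But then $S$ and $T$ are disjoint, independent and of positive probability, which is impossible. □

In the remaining patterns, a binary switch decides whether the value of $Z$ appears at $A$ or at $D$. In the first of them, the switch shares no disturbance with $Z$.

**Lemma 6** (*separate switch*). *On the variables $Z,W,A,D$, and optionally a fifth variable $B$, suppose that:*

- *$Z$ has no parents;*
- *$W$ has no parent other than $Z$, and is not a spouse of $Z$;*
- *$Z\nrightarrow A$, $Z\nrightarrow D$ and $D\nrightarrow A$.*

*Then the distribution (2), with $B=W$ if $B$ is present, is incompatible.*

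*Proof.* Suppose a theory generates it. Let $\omega$ collect all disturbances outside $\mathbf U_Z$. For $k=1,\dots,5$, let $W_k$ be the value of $f_W$ when $Z$ is set to $k$. It is a function of $\omega$, hence independent of $Z$, so

$$P(W_k=0)=P(W=0\mid Z=k)=\tfrac12 .$$

Define

$$S_k=\{P(Z=k\mid U_{ZA})>0\},\qquad T_k=\{P(Z=k\mid U_{ZD})>0\}.$$

These two events are independent and both contain $\{Z=k\}$. Therefore

$$P(S_k)P(T_k)\ge\tfrac15 . \tag{4}$$

The parents of $A$ are among $W$ and $B$. Let $\alpha$ be the value of $f_A$ when they are set to 0. The event $\{W_k=0,\ \alpha\ne k\}$ is determined by $(U_{ZA},\omega)$ and is disjoint from $\{Z=k\}$. Since $P(Z=k\mid U_{ZA},\omega)=P(Z=k\mid U_{ZA})$, it is disjoint from $S_k$ as well.

Thus $\alpha=k$ on $S_k\cap\{W_k=0\}$, and these five events are disjoint. The $k$th has probability $P(S_k)/2$, so $\sum_kP(S_k)\le2$.

Apply the same argument to $f_D$, with its parents set according to $W=B=1$ and $A=0$. It gives $\sum_kP(T_k)\le2$. However, (4) implies

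$$\sum_k\bigl(P(S_k)+P(T_k)\bigr)\ge5\cdot\frac{2}{\sqrt5}>4,$$

a contradiction. □

This proves the claim made about the model (1). If the switch does share a disturbance with $Z$, the argument breaks down, as the enlarged model shows. The obstruction returns when some other variable must also reproduce the switch without receiving an arrow from it.

**Lemma 7** (*shared switch*). *Consider a diagram on $Z,B,A,D$, and in case (ii) a fifth variable $C$. Suppose that $Z$ has no parents, that $B$ has no parent other than $Z$, and that $Z\nrightarrow A$, $Z\nrightarrow D$ and $D\nrightarrow A$. Put*

$$A=Z(1-B),\qquad D=ZB. \tag{5}$$

*The resulting distribution is incompatible in each of the following cases.*

*(i) $B\nrightarrow D$, and $(Z,B)$ is uniform on $\{(0,0),(1,0),(1,1)\}$.*

*(ii) $B\nrightarrow C$, $C=B$, and $(Z,B)$ is uniform on $\{0,1\}^2$.*

*Proof.* Suppose a theory generates the distribution. Label each outcome by its value of $(Z,B)$. Let $F_A$ be the event that $f_A$ returns 1 when the parents of $A$ are set as in outcome $(1,0)$. Let $F_D$ be the event that $f_D$ returns 1 when the parents of $D$ are set as in outcome $(1,1)$. Define

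$$S=\{P(F_A\mid U_{ZA})>0\},\qquad T=\{P(F_D\mid U_{ZD})>0\}.$$

These events are independent. Outcome $(1,0)$ implies $S$ and outcome $(1,1)$ implies $T$. So both have positive probability, and $\{Z=1\}\subseteq S\cup T$. We first show that

$$\{Z=1\}=S\cup T. \tag{6}$$

*Case (i).* The only possible parent of $A$ is $B$, and the only possible parent of $D$ is $A$. In outcome $(0,0)$ these parents have the values used to define $F_A$ and $F_D$, while $A=D=0$. Hence $F_A$ and $F_D$ are contained in $\{Z=1\}$. By Lemma 3, so are $S$ and $T$.

*Case (ii).* The parents of $A$ are among $B,C$, and those of $D$ are among $B,C,A$. So outcome $(0,0)$ excludes $F_A$, and outcome $(0,1)$ excludes $F_D$.

Let $B_0$ and $C_0$ be the values of $f_B$ and $f_C$ when all their parents are set to 0. The parents of $C$ are among $Z,A,D$, which all vanish when $Z=0$. Therefore

$$B=B_0=C_0\quad\text{on }\{Z=0\}. \tag{7}$$

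Condition on a value $\xi$ of $\mathbf U_Z$ for which $Z=0$. The other disturbances remain independent. For almost every such $\xi$, equation (7) and Lemma 3 show that $B$ is a function of $U_{BC}$. It is thus conditionally independent of $F_A$ and of $F_D$.

If $P(B=0\mid\xi)>0$, it follows that $P(F_A\mid\xi)=0$. This probability depends on $\xi$ only through $U_{ZA}$, so $S$ fails. Reasoning in the same way for $F_D$, we obtain

$$P(B=0\mid\xi)>0\ \Rightarrow\ S\text{ fails},\qquad P(B=1\mid\xi)>0\ \Rightarrow\ T\text{ fails}. \tag{8}$$

Both $(0,0)$ and $(0,1)$ occur, so $P(S)<1$ and $P(T)<1$. The event $S^c\cap T^c$ therefore has positive probability. On it $Z=0$, and hence $B_0=C_0$. But $(B_0,C_0)$ is independent of $(U_{ZA},U_{ZD})$, so $B_0=C_0$ almost surely.

By Lemma 3, $B_0$ is now a function of $U_{BC}$ alone, and so is independent of $\mathbf U_Z$. By (7) it is a fair bit. Both hypotheses in (8) then hold for almost every $\xi$ with $Z=0$. This proves (6).

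*Conclusion.* By (6), the probabilities of $S$ and $T$ lie strictly between 0 and 1. Let $B_1$ be the value of $f_B$ when $Z$ is set to 1. On $S\setminus T$ the outcome must be $(1,0)$, so $B_1=0$. On $T\setminus S$ it must be $(1,1)$, so $B_1=1$. Both events have positive probability and are independent of $B_1$. This is a contradiction. □

### 3.3 Completeness

The next lemma shows that these patterns suffice. It needs a DAG against which to compare $G$.

**Definition 4** (*reference DAG*). A *reference DAG* for $G$ is a DAG $H_0$ with the same adjacencies as $G$ such that:

1. every arrow of $G$ is an arrow of $H_0$;
2. if two nonadjacent variables both point at $V$ in $G$, then both are parents of $V$ in $H_0$. □

**Lemma 8** *Suppose that $G$ has a reference DAG $H_0$ and that some run of Step 1 fails. Then some distribution is compatible with $H_0$ and incompatible with $G$. It can be taken to be one of the distributions of Lemmas 4–7, extended by constants.*

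*Proof.* Let $R$ be the set at which the run stops, and let $\prec$ be a topological order of $H_0$. We use three observations.

- All arrows of $G$ go forward in $\prec$. So an exception of $V$ that comes after $V$ is a spouse of $V$.
- Every removed neighbor of $V\in R$ points at $V$. Indeed, when that neighbor was removed, $V$ was either its child or a spouse serving as its exception.
- A spouse of $V$ that comes after $V$ is adjacent to every other variable pointing at $V$. This follows from condition 2 of Definition 4.

Let $Z$ be the first member of $R$ under $\prec$. Its exceptions are later spouses. If it had at most one, the observations would make it free. So it has two exceptions $A\prec D$.

Let $B$ be the first spouse of $Z$ in $R$. Then

$$Z\prec B\preceq A\prec D,\qquad Z\nrightarrow A,\qquad Z\nrightarrow D .$$

By the third observation, any two distinct variables among $Z,B,A,D$ are adjacent.

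Now $Z$ is both a spouse and an exception of $B$, yet $B$ is not free. Hence either $B$ has a removed neighbor that is not adjacent to $Z$, or $B$ has a second exception. In each case below we choose a distribution on a few variables, hold the others constant, and apply Lemma 2. The distribution is compatible with $H_0$ provided that each variable can be generated from its $\prec$-earlier neighbors and private noise.

*Case 1: $B$ has a removed neighbor $W$ not adjacent to $Z$, or a second exception $W\prec B$.*

In the first alternative, $W$ and $Z$ both point at $B$, so $W\prec B$ by Definition 4. In the second, $Z\prec W\prec B$, so $W$ is not a parent of $Z$, and it is not a spouse of $Z$ by the choice of $B$. In both, $W\prec B$ and $W$ is neither a parent nor a spouse of $Z$.

The diagram induced on $\{Z,W,B,A,D\}$ therefore satisfies the hypotheses of Lemma 6, with the optional variable absent when $B=A$. To generate the distribution in $H_0$, draw $Z$ and $W$ independently. If $B\ne A$, copy $W$ into $B$ and compute $A$ from $(Z,B)$. If $B=A$, compute $A$ from $(Z,W)$. Finally put $D=Z-A$.

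*Case 2: $B$ has a second exception $C\succ B$.*

Then $C$ is adjacent to $B$, and $B\nrightarrow C$. The table lists all possible coincidences among the variables. In each row, the hypotheses of the cited lemma follow from $Z\nrightarrow A$, $Z\nrightarrow D$, $B\nrightarrow C$ and the absence of backward arrows.

| Coincidences | Pattern | Generation in $H_0$, after drawing $Z$ |
|---|---|---|
| $B=A$, $C=D$ | Lemma 4 | Copy $Z$ into $A$ and $D$. |
| $B=A$, $C\ne D$ | Lemma 5 | Draw $A$ given $Z$. Copy $Z$ into $D$ and $A$ into $C$. |
| $B\ne A$, $C=A$ | Lemma 5, with $B$ as its variable $C$ | Draw $B$ given $Z$. Copy $B$ into $A$ and $Z$ into $D$. |
| $B\ne A$, $C=D$ | Lemma 7(i) | Draw $B$ given $Z$, and apply (5). |
| $B\ne A$, $C\notin\{A,D\}$ | Lemma 7(ii) | Draw $B$, apply (5), and copy $B$ into $C$. |

Every row gives a distribution compatible with $H_0$ and incompatible with $G$. □

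**Proof of Theorem 1.** An ordering of the stated kind makes all pairs adjacent and is a complete run of Step 1. The DAG $H$ is then complete, so it is compatible with every distribution. By Lemma 1, $G$ is universal.

Conversely, let $G$ be universal. Two nonadjacent variables would be independent in the diagram induced on them. By Lemma 2, the distribution making them equal fair bits, with all else constant, would be incompatible. So all pairs are adjacent.

Any complete DAG containing the arrows of $G$ is then a reference DAG, since condition 2 is vacuous. By Lemma 8, no run of Step 1 fails. A complete run is an ordering of the stated kind. □

To obtain a reference DAG when some pairs are nonadjacent, we use three published results.

**(E)** An algebraic diagram is equivalent to a DAG [Evans 2023, Theorem 1.1; stated in this form in Khanna et al. 2023, Theorem 15].

**(M)** Every diagram has a maximal ancestral graph on its observed variables with the same separation statements. Two variables are adjacent in it exactly when no set of other observed variables $d$-separates them. The edge is $X\to Y$ if $X$ is an ancestor of $Y$, and is bidirected if neither is an ancestor of the other [Richardson & Spirtes 2002].

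**(L)** For every such graph $M$, there is another with the same separation statements that retains all directed edges of $M$, and whose bidirected edges are bidirected in every maximal ancestral graph with those statements. This is the *loyal equivalent graph* of [Zhang & Spirtes 2005].

**Proof of Theorem 2.**

*(c) ⇒ (a) and (b).* By Step 2, every distribution satisfying the $d$-separations of $G$ is compatible with $H$. By Lemma 1, every distribution compatible with $H$ is compatible with $G$. Every distribution compatible with $G$ satisfies its $d$-separations. The three sets therefore coincide. This also proves the last sentence of the theorem.

*(b) ⇒ (a).* Equivalent diagrams have the same $d$-separations, and a DAG is algebraic.

*(a) ⇒ (d).* Suppose two nonadjacent variables cannot be $d$-separated. Make them equal fair bits and hold all other variables constant. This distribution satisfies every $d$-separation of $G$, yet it is incompatible by Lemma 2. (This observation appears in [Khanna et al. 2023].) So, in an algebraic diagram, the adjacent pairs are exactly the inseparable pairs.

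By (M), the maximal ancestral graph of $G$ has the adjacencies of $G$ and contains all its arrows. By (E), some DAG has the same separation statements. The graph $H_0$ supplied by (L) therefore has no bidirected edges. It is a DAG with the adjacencies and $d$-separations of $G$, and it contains the arrows of $G$.

Let nonadjacent $X$ and $Y$ both point at $V$. Some set $d$-separates them. This set must omit $V$, since otherwise the path through the collider $V$ would be open in $G$. The same set blocks the path $X-V-Y$ in $H_0$, so $V$ is a collider there. Thus $H_0$ is a reference DAG.

Every distribution compatible with $H_0$ satisfies the $d$-separations of $G$, and so is compatible with $G$. By Lemma 8, no run of Step 1 fails.

Let $H$ be the output of any run. By Lemma 1, every $d$-separation of $G$, and hence of $H_0$, holds in $H$. The DAGs $H$ and $H_0$ have the same adjacencies. For nonadjacent $X,Y$, choose a set that separates them in both. In either DAG, a common neighbor of $X$ and $Y$ is a collider exactly when it lies outside that set. So $H$ and $H_0$ have the same $d$-separations, and Step 2 passes.

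*(d) ⇒ (c)* is immediate.

*(c) ⇒ (e).* Delete all arrows of $G$ that are not in $H$. Delete all arcs except those joining a variable to the exception it had at removal.

Now process the variables in order of removal. When $X$ is reached, every arc from an earlier variable has already been replaced by an arrow. Suppose that $X$ has exception $Y$. The parents of $X$ are then its $H$-parents and $U_{XY}$, and by Definition 3 all of these are parents of $Y$. Add $X\to Y$ and delete $U_{XY}$.

The final graph is $H$. It is equivalent to $G$, so it has the same $d$-separations.

*(e) ⇒ (a)* is the theorem of [Henson et al. 2014]. □

### 3.4 Small Refutations and Untestable Identification

The refuting distributions do not grow with the diagram. Nor does the discrepancy they exhibit shrink.

**Corollary 1** *For diagrams with pairwise confounding:*

*(i) A diagram is universal if and only if all its induced diagrams on at most five variables are universal. Five cannot be replaced by four.*

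*(ii) There is an absolute constant $\eta>0$ with the following property. For every falsifiable diagram, some distribution with at most five nonconstant variables, each taking at most six values, is at total variation distance at least $\eta$ from every compatible distribution.*

*Proof.* (i) Universality passes to induced diagrams by Lemma 2. If $G$ is falsifiable, Theorem 1 shows that it has a nonadjacent pair or that Step 1 fails. In the latter case, when all pairs are adjacent, Lemma 8 gives a falsifiable induced diagram on at most five variables.

For sharpness, take the arrows

$$Z\to B,\quad B\to A,\quad B\to D,\quad A\to D,\quad Z\to C,\quad A\to C,\quad D\to C,$$

and the arcs $Z\leftrightarrow A$, $Z\leftrightarrow D$, $Z\leftrightarrow B$ and $B\leftrightarrow C$. This diagram is falsifiable by Lemma 7(ii). Deleting any one variable leaves a universal diagram, with the following orderings.

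| Deleted variable | $Z$ | $B$ | $A$ | $D$ | $C$ |
|---|---|---|---|---|---|
| Ordering | $B,A,D,C$ | $A,D,Z,C$ | $Z,B,D,C$ | $Z,B,A,C$ | $B,A,D,Z$ |

(ii) For a fixed diagram and fixed finite ranges, the compatible distributions form a compact set [Rosset et al. 2018]. Indeed, the observed distribution is an average over any one disturbance, so Carathéodory's theorem lets us replace the disturbances, one at a time, by disturbances with boundedly many values.

Only finitely many pairs of a small diagram and a refuting distribution occur in part (i). So there is $\eta>0$ such that each of these distributions is at distance at least $2\eta$ from the compatible set of its small diagram.

Suppose a theory of $G$ comes within distance $\delta$ of the refuting distribution extended by constants. Force each variable outside the small diagram to its constant. Modify the other equations so that any output outside the intended range is replaced by a fixed value inside it. These changes do not affect any outcome in the support of the refuting distribution, so they alter the outcome with probability at most $\delta$. We obtain a theory of the small diagram within distance $2\delta$. Hence $\delta\ge\eta$. □

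By part (ii), the zero probabilities in our examples are inessential: all sufficiently close positive distributions are also incompatible.

Pearl [1994] calls a model *identifiable* if every interventional distribution is determined by the observed distribution whenever the latter is positive. The front-door model is both identifiable and universal. It answers every control query, although no observed distribution can contradict it. We can list all models of this kind.

**Corollary 2** *A diagram with pairwise confounding is both universal and identifiable if and only if it is obtained from a complete DAG by replacing a set of arrows with arcs, no two of the replaced arrows sharing an endpoint.*

*Proof.* Tian and Pearl [2002] showed that the effect of $X$ on all other variables is identifiable exactly when no path of arcs joins $X$ to one of its children. So, in an identifiable diagram, no arc-connected component contains an arrow.

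If the diagram is also universal, all pairs are adjacent, and Lemmas 2 and 4 show that no component has three variables. The arcs therefore have disjoint endpoints, and every other pair carries an arrow. Any topological order of these arrows gives the required complete DAG.

Conversely, the order of the complete DAG satisfies Theorem 1, so the diagram is universal. For each arc-connected component, the distribution obtained by fixing all variables outside it is identifiable [Tian & Pearl 2002]. A component contains no arrow, so summation gives the corresponding distribution for each of its subsets. Every joint interventional distribution is a product of these factors. □

## 4 Extensions and Limitations

The theorems assume that each disturbance enters at most two equations. A confounding arc is sometimes read more liberally, as allowing a disturbance common to a whole clique, and the answer can then change. Three variables joined by three arcs form a falsifiable diagram under our reading. With a single disturbance common to all three, they generate every distribution. For hidden variables with more than two children we do not settle Pearl's question or the HLP conjecture. Lemma 1 remains valid under the liberal reading, so the condition of Theorem 1 is still sufficient for universality there.

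The ranges of the observed variables are not prescribed. A diagram that passes does so for all finite ranges, and the construction of Lemma 1 applies to real-valued variables as well. A falsifiable diagram can be refuted with at most six values per variable. We have not determined when binary variables suffice, since Lemma 6 uses larger ranges.

Our refutations are also discrete, and they need not survive a requirement that the data have a continuous distribution. The instrumental diagram is falsifiable in our sense, for example, but imposes no constraint when the treatment is conditionally atomless [Gunsilius 2019].

Finally, Theorem 2 describes the compatible distributions completely for diagrams that pass: they are exactly the distributions of the DAG $H$. For a diagram that fails, it shows that constraints beyond conditional independence exist, but it does not list them all.
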